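# Escape time and error tolerance of Newton's method for singular systems with constant rank derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Li gave a semi-local convergence criterion for Newton's method, taken with the Moore–Penrose inverse, for $l$ equations in $m$ unknowns whose derivative has constant rank $r<\min\{m,l\}$. We determine how far two of their hypotheses can be relaxed. First, the Lipschitz condition cannot be replaced by any weaker modulus of continuity: the iterates can then tend to infinity, however small the initial residual is. For a Hölder derivative with exponent $q<1$ and small scaled constant $h$, the worst-case time to leave the ball of the criterion has exact order $h^{-2/(1-q)}$. In the full rank cases the ball is never left. Second, we allow rank-preserving errors in the derivative. For every system that satisfies their criterion with $r<m$ and nonzero limiting residual, a sequence of error bounds, multiplied by a small enough constant, guarantees convergence if and only if it is square summable.

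*Keywords:* Newton's method; Singular system; Moore–Penrose inverse; Modulus of continuity; Inexact derivative; Lower bound

## 1. Introduction

Let $f$ be a continuously differentiable map from an open subset of $\mathbb X$ to $\mathbb Y$, where $\mathbb X$ and $\mathbb Y$ are real Euclidean spaces of dimensions $m$ and $l$. When $f'$ is not invertible, Newton's method for the system $f(x)=0$ takes the form introduced by Ben-Israel [2],
$$x_{n+1}=x_n-f'(x_n)^\dagger f(x_n),\qquad n=0,1,\dots, \tag{1.1}$$
where $\dagger$ denotes the Moore–Penrose inverse. Its fixed points form the set
$$Z=\{x:\ f'(x)^\dagger f(x)=0\}$$
of stationary points of $\|f\|^2$.

The convergence of (1.1) for derivatives of constant rank $r$ was studied by Boggs [3], and for analytic systems by Dedieu and Kim [5]. Xu and Li [18] obtained a criterion that covers both Kantorovich's and Smale's assumptions. Put
$$\beta=\|f'(x_0)^\dagger\|\,\|f(x_0)\|,\qquad K=\|f'(x_0)^\dagger\|\,\|f'(x_0)\|.$$
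They assume that, in the ball of radius $2\beta$ about $x_0$, the rank of $f'$ does not exceed its value at $x_0$ and $f'$ satisfies a version of Wang's Lipschitz condition with $L$-average [17], with $L$ nondecreasing. They prove convergence to a point of $Z$ when $\beta$ is small in terms of $L$ and $K$. For constant $L$, the inequality $KL\beta\le 0.0519$ is enough.

Later criteria [1,7,13] follow Häußler [9] in assuming the further Lipschitz-type bound
$$\|f'(y)^\dagger(I-f'(x)f'(x)^\dagger)f(x)\|\le\kappa\|x-y\|,\qquad \kappa<1 .$$
Zeng [20] proved local convergence of a rank-truncated iteration, also for a fixed perturbation of the system. The recent lower bounds of Yudin and Gasnikov [19] concern oracle complexity for Lipschitz derivatives.

For nonsingular systems, Kantorovich's theorem survives two classical relaxations. The derivative may be only Hölder continuous [12], and it may be evaluated with small errors at every step [15]. Inexact derivatives have also been treated for injective systems [8], for surjective systems [21], and for the Levenberg–Marquardt method [4]. We ask whether the theorem of Xu and Li admits the same relaxations in the case $r<\min\{m,l\}$ on which their paper concentrates. We obtain matching upper and lower bounds for both.

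1. *Weaker continuity.* For every non-Lipschitz modulus there is an entire system whose Newton sequence tends to infinity. For small moduli we bound the worst-case escape time from both sides. The bounds have the same order for Hölder derivatives, and also under the center Lipschitz condition of [18, Definition 2.2(i)] with constant $L$. No escape occurs for these moduli when $r=\min\{m,l\}$.
2. *Inexact derivatives.* For each system covered by [18, Theorem 3.1], we determine which bounded sequences of rank-preserving errors are tolerated, up to a constant factor. All are tolerated if the limiting residual is zero. Otherwise, exactly the null sequences are tolerated if $r=m$, and exactly the square summable ones if $r<m$.

Both results have the same cause. If the residual is nonzero, which requires $r<l$, a tilt of size $\varepsilon$ in the image of the derivative produces a step of order $\varepsilon$ across $Z$. If $r<m$, a tilt of the kernel turns a fraction $\varepsilon$ of that step into motion along $Z$, and nothing undoes this motion.

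Related effects are known. Rounding errors of stationary iterations for singular linear systems can accumulate in the null space [10], and noise induces a second-order drift along a manifold of equilibria [11]. It is also easy to make (1.1) cycle when $f'$ is not Lipschitz. To our knowledge, the unbounded example, the escape times and the square summability threshold are new. Our numerical constants are not optimized.

Section 2 contains the notions used and the estimates for one step. The main theorems are proved in Section 3 and applied to special cases in Section 4.

## 2. Notions and preliminary results

Vectors carry the Euclidean norm and operators the spectral norm. We write $\Pi_E$ for the orthogonal projection onto $E$ and $\mathbf B(x,R)$ for the open ball, and we set
$$Q_x=\Pi_{\ker f'(x)},\qquad P_x=I-Q_x .$$

**Definition 2.1.** A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ such that $\omega(t)/t$ is nonincreasing on $(0,\infty)$. We write $h=\omega(1)$.

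A modulus is continuous on $(0,\infty)$ and may jump at $0$. It satisfies $\omega(t)\le h\max\{1,t\}$.

**Definition 2.2.** Let $\beta>0$ and $D=\mathbf B(x_0,2\beta)$. The triple $(f,x_0,\beta)$ belongs to the class $\mathcal F(\omega)$ if $f$ is continuously differentiable on $D$, $\operatorname{rank}f'(x)\le\operatorname{rank}f'(x_0)=r$ on $D$ with $r\ge1$, and
$$\|f'(x_0)^\dagger\|\,\|f(x_0)\|\le\beta,\qquad \|f'(x_0)^\dagger\|\,\|f'(x)-f'(y)\|\le\omega\Big(\frac{\|x-y\|}{\beta}\Big),\quad x,y\in D. \tag{2.1}$$

**Remark 2.1.** Every system satisfying the hypotheses of [18, Theorem 3.1] belongs to $\mathcal F(\omega)$ with $\omega(t)=ht$ and $h<1/15$. Indeed, the condition in the inscribed sphere makes $\|f'(x_0)^\dagger\|f'$ locally Lipschitz with constant $L(2\beta)$ on the convex set $D$. So (2.1) holds with $h=\beta L(2\beta)$. In the notation of [18, (3.3)–(3.10)] we have $K\ge1$, $h\le\delta_1<1$, $\Delta_1\ge\beta h/2$ and $\Delta_2\ge2\beta h$. Hence
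$$\frac12\ge p\ge\frac h2+\frac{1+\sqrt5}{2}\cdot\frac{h(4+\frac52h)}{1-h}.$$
The right side is increasing in $h$ and exceeds $0.51$ at $h=1/15$.

Newton's method commutes with replacing $f(x)$ by $\beta^{-1}\|f'(x_0)^\dagger\|f(x_0+\beta x)$. In the proofs we therefore assume
$$x_0=0,\qquad \beta=1,\qquad \|f'(0)^\dagger\|=1,\qquad \|f(0)\|\le1 .$$
For the rest of this section, $f$ is normalized in this way and belongs to $\mathcal F(\omega)$ with $h\le1/15$.

**Lemma 2.1.** *Let $A,B:\mathbb X\to\mathbb Y$ be linear.*

(i) *If $\operatorname{rank}B\le r$ and $\|B-f'(x)\|\le1/50$ for some $x\in D$, then $B$ has rank $r$ and its $r$th singular value lies in $[5/6,6/5]$. In particular $\|B^\dagger\|\le1.2$.*

(ii) $\|\Pi_{\ker B}\Pi_{(\ker A)^\perp}\|\le\|A^\dagger\|\,\|B-A\|$.

(iii) *If $A^*y=0$, then $\|B^\dagger y\|\le\|B^\dagger\|^2\|B-A\|\,\|y\|$.*

**Proof.** Since $\|B-f'(0)\|\le 2/15+1/50<1/6$, assertion (i) follows from Weyl's inequality. The adjoint of the operator in (ii) is $A^\dagger(A-B)\Pi_{\ker B}$. For (iii), write $B^\dagger y=B^\dagger (B^\dagger)^*(B-A)^*y$. $\square$

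**Lemma 2.2.** *There is $\xi\in Z$ with $\|\xi\|<1.2$ and $b:=\|f(\xi)\|\le1$. Let $M$ be the connected component of $\{x\in D:f(x)=f(\xi)\}$ containing $\xi$. Then $M\subset Z$, $M$ is closed in $D$, and $M$ is a $C^1$ manifold with tangent space $\ker f'(z)$ at $z$.*

**Proof.** Let $V=(\ker f'(0))^\perp$, and take $x\in V$ with $\|x\|=1.2$. Since $\omega(1.2)\le0.08$,
$$\|f'(x)x\|\ge1.104,\qquad \|f(x)-f'(x)x\|\le 1+0.08\cdot1.2=1.096 .$$
Thus $\langle f(x),f'(x)x\rangle>0$. The minimum of $\|f\|$ over $\{x\in V:\|x\|\le1.2\}$ is therefore attained at a point $\xi$ with $\|\xi\|<1.2$, and $f(\xi)\perp f'(\xi)V$. As $f'(\xi)$ is injective on $V$ and has rank $r$, we have $f'(\xi)V=\operatorname{im}f'(\xi)$. Hence $\xi\in Z$.

By the rank theorem [16, Theorem 9.32], $f$ is locally a $C^1$ submersion onto an open subset of $\mathbb R^r$ followed by an injective $C^1$ immersion. So the level sets of $f$ are manifolds with the stated tangent spaces, and $\operatorname{im}f'$ is locally constant on them. Consequently $f(z)\perp\operatorname{im}f'(z)$ throughout $M$. $\square$

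We follow an iterate together with its nearest point in $M$. Part (i) of the next lemma is the usual local estimate for the Gauss–Newton method (cf. [5]). Part (iii) adapts Federer's argument for nearest point maps [6].

**Lemma 2.3.** *Let $x\in D$ and $z\in M$ satisfy $Q_z(x-z)=0$. Let $\operatorname{rank}B\le r$ and $\|B-f'(x)\|\le\varepsilon\le1/50$. Put*
$$s=-B^\dagger f(x),\quad x_+=x+s,\quad d=\|x-z\|,\quad \rho=\|x_+-z\|,\quad \theta=\varepsilon+\omega(d).$$
*Then the following hold.*

(i) $\rho\le\theta(1.44\,b+1.7\,d)$.

(ii) $\|Q_zs\|\le1.2\,\theta(d+\rho)$.

(iii) *If $\|z\|+2\rho<2$, then $x_+\in D$ has a nearest point $z_+$ in $M$, and $Q_{z_+}(x_+-z_+)=0$. Moreover $d_+:=\|x_+-z_+\|\le\rho$, $\zeta:=\|z_+-z\|\le2\rho$, and*
$$\|z_+-z-Q_zs\|\le3\rho\,\omega(\zeta).$$

**Proof.** On the segment from $z$ to $x$ we have $\|f'-B\|\le\theta$. Write
$$x_+-z=\Pi_{\ker B}(x-z)-B^\dagger\big(f(x)-f(z)-B(x-z)\big)-B^\dagger f(z).$$
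By Lemma 2.1, the first two terms have norm at most $1.2\,\theta d$ each, and the third has norm at most $1.44\,\theta b$. The first two are orthogonal and $1.2\sqrt2<1.7$, which gives (i).

Since $s\perp\ker B$ and $\|s\|\le d+\rho$, assertion (ii) follows from Lemma 2.1(ii).

In (iii), the closed ball of radius $\rho$ about $x_+$ lies in $D$ and contains $z$. So $z_+$ exists, $x_+-z_+$ is normal to $M$, and the bounds on $d_+$ and $\zeta$ hold. Using $Q_z(x-z)=0$ and $f(z_+)=f(z)$, we get
$$Q_z(z_+-z)-Q_zs=-Q_zP_{z_+}(x_+-z_+),$$
$$P_z(z_+-z)=-f'(z)^\dagger\big(f(z_+)-f(z)-f'(z)(z_+-z)\big).$$
These two vectors are orthogonal. Their norms are at most $1.2\rho\,\omega(\zeta)$ and $2.4\rho\,\omega(\zeta)$, which proves (iii). $\square$

Suppose from now until the end of the section that $\omega(t)=ht$ and $d\le1.2$. Then $\theta\le0.1$, and Lemma 2.3(i) gives
$$\rho\le0.27\,d+1.44\,b\varepsilon\le0.36 . \tag{2.2}$$
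When (iii) applies, we have $\zeta\le\|Q_zs\|+0.072\,\zeta$, and so
$$\zeta\le1.3\,\theta(d+\rho). \tag{2.3}$$

We next describe the perturbations used for the lower bounds. Assume $b>0$, so that $r<l$. Put $A=f'(x)$ and $b_x=\operatorname{dist}(f(x),\operatorname{im}A)$. We have
$$\|f(x)-f(z)-A(x-z)\|\le hd^2,\qquad \|\Pi_{\operatorname{im}A}f(z)\|=\|(A^\dagger)^*(A-f'(z))^*f(z)\|\le0.096\,b .$$
Therefore
$$b_x\ge0.9\,b-hd^2. \tag{2.4}$$

Let $\sigma$ be the $r$th singular value of $A$, with unit singular vectors $u_r,v_r$ satisfying $Av_r=\sigma u_r$. Choose a unit vector $\nu\perp\operatorname{im}A$ with $\langle\nu,f(x)\rangle=b_x$. For a unit vector $k\in\ker A$, define
$$B(\alpha,\gamma)=A-\sigma u_rv_r^*+\sigma(u_r+\alpha\nu)(v_r+\gamma k)^* .$$
If $r=m$, only $\gamma=0$ is used. This operator has rank $r$, and
$$\|B(\alpha,\gamma)-A\|\le1.2\,(|\alpha|+|\gamma|+|\alpha\gamma|).$$
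Only the last singular triple of $A$ has been changed. Hence the step of $B(\alpha,\gamma)$ is
$$s=s^\circ-\tau\,\frac{v_r+\gamma k}{1+\gamma^2},\qquad \tau=\frac{\langle u_r,f(x)\rangle+\alpha b_x}{\sigma(1+\alpha^2)}, \tag{2.5}$$
where $s^\circ$ is orthogonal to $v_r$ and to $\ker A$, and does not depend on $\alpha$ or $\gamma$. We always give $\alpha$ the sign of $\langle u_r,f(x)\rangle$. For $|\alpha|\le0.01$ this yields
$$|\tau|\ge0.8\,|\alpha|\,b_x. \tag{2.6}$$

**Lemma 2.4.** *Suppose that $\omega(t)=ht$, $b>0$ and $r<m$. Let $x,z,\varepsilon$ be as in Lemma 2.3, with $d\le1.2$. Let $y\in\mathbb X$ satisfy $\|y-z\|\ge0.1$ and $\|P_z(y-z)\|\le\frac12\|y-z\|$. Then there is $B$ of rank $r$ with $\|B-f'(x)\|\le\varepsilon$ such that, provided $\|z\|+2\rho<2$,*
$$\|z_+-y\|+63\,d_+^2\le\|z-y\|+63\,d^2-10^{-6}\,b\varepsilon^2 .$$

**Proof.** Put $e=(y-z)/\|y-z\|$. Since $Q_x-Q_z=Q_xP_z-P_xQ_z$, Lemma 2.1(ii) gives
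$$\|Q_x-Q_z\|\le0.16\,d<0.2 .$$
Thus $\|Q_xe\|\ge0.3$. Take $k=Q_xe/\|Q_xe\|$ and $B=B(\alpha,\gamma)$, where
$$|\alpha|=\eta\varepsilon,\qquad \eta=10^{-4},\qquad |\gamma|=\varepsilon/2,\qquad \gamma\tau\le0 .$$
Then $\|B-f'(x)\|\le\varepsilon$. By (2.4)–(2.6),
$$\langle Q_xs,e\rangle=\frac{|\tau\gamma|}{1+\gamma^2}\|Q_xe\|\ge0.1\,\eta\varepsilon^2b_x\ge0.09\,\eta b\varepsilon^2-d^2 .$$

Let $\tilde s$ and $\tilde\rho$ be the values of $s$ and $\rho$ for $B(\alpha,0)$. By (2.2), $\tilde\rho\le0.27d+1.73\,\eta b\varepsilon$. By (2.5),
$$\|s-\tilde s\|\le|\gamma\tau|\le0.01\|\tilde s\|\le0.01(d+\tilde\rho).$$
Hence $\rho\le0.3d+2\eta b\varepsilon$, and so
$$\rho^2\le\tfrac12d^2+8\eta^2b\varepsilon^2. \tag{2.7}$$

Lemma 2.3(iii) gives
$$\|z_+-z-Q_xs\|\le0.4\rho^2+0.16\,d(d+\rho).$$
Also,
$$\|z_+-y\|\le\|z-y\|-\langle z_+-z,e\rangle+\frac{\zeta^2}{2\|z-y\|},$$
and the last term is at most $20\rho^2$. Combining these estimates, we obtain
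$$\|z_+-y\|\le\|z-y\|-0.09\,\eta b\varepsilon^2+21(d^2+\rho^2).$$
Since $d_+\le\rho$, the quantity $\|z-y\|+63d^2$ changes by at most
$$-0.09\,\eta b\varepsilon^2+84\rho^2-42d^2\le(-0.09\,\eta+672\,\eta^2)\,b\varepsilon^2\le-10^{-6}b\varepsilon^2,$$
where we used (2.7). $\square$

Below, $z_0$ is a nearest point of $M$ to $x_0=0$, so that $d_0=\|z_0\|<1.2$. Repeated use of Lemma 2.3 defines $z_n,d_n,\rho_n,\theta_n,\zeta_n$ for as long as $\|z_n\|+2\rho_n<2$.

## 3. Escape time and convergence criterion

We begin with an unbounded Newton sequence. For $\delta>0$, define an entire map $f_\delta:\mathbb R^2\to\mathbb R^2$ by
$$f_\delta(\delta u,\delta v)=\Big(\delta G,\ \tfrac12+\delta^2\Psi(G)\Big),\qquad G=u+\delta\sin(v-u),\qquad \Psi(w)=20\cos5w. \tag{3.1}$$

**Theorem 3.1.** *There are absolute constants $\delta_0\in(0,1/2)$ and $C_0$ with the following property. For $0<\delta\le\delta_0$, the derivative $f_\delta'$ has rank one everywhere, and*
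$$\|f_\delta'(x)-\operatorname{diag}(1,0)\|\le C_0\delta,\qquad \|f_\delta''(x)\|\le C_0,\qquad x\in\mathbb R^2 .$$
*Moreover, there is $x_0=(\delta u_0,0)$ with $u_0\in[10,30]$ whose Newton sequence $x_n=(\delta u_n,\delta v_n)$ satisfies*
$$|u_n|\le30,\qquad \delta v_n\ge5n\delta^2,\qquad n=0,1,\dots.$$

**Proof.** With $\kappa=\cos(v-u)$, the derivative is
$$f_\delta'=\begin{pmatrix}1\\ \delta\Psi'(G)\end{pmatrix}\begin{pmatrix}1-\delta\kappa&\delta\kappa\end{pmatrix}.$$
This gives the rank and the two bounds. In the coordinates $(u,v)$, Newton's map is
$$(u_+,v_+)=(u,v)-\frac{G+\big(\frac12+\delta^2\Psi(G)\big)\Psi'(G)}{1+\delta^2\Psi'(G)^2}\cdot\frac{(1-\delta\kappa,\ \delta\kappa)}{(1-\delta\kappa)^2+\delta^2\kappa^2}.$$
In particular,
$$v_+-v=(u_+-u)\,\frac{\delta\kappa}{1-\delta\kappa}. \tag{3.2}$$
The pair $(u_+,v_+-v)$ is smooth in $(u,v,\delta)$ and $2\pi$-periodic in $v$. As $\delta\to0$, it therefore tends to $(50\sin5u,\,0)$ together with its first derivatives, uniformly on the strip $|u|\le30$.

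We select the orbit by the graph argument used for horseshoes [14]. For $\iota=\pm1$, let $J_\iota=\iota\,[10,30]$. An *$\iota$-arc* is the graph $v=\varphi(u)$ of a $C^1$ function on $J_\iota$ with $|\varphi'|\le1/2$. We claim that, for small $\delta$, every $\iota$-arc contains a compact subarc on which $\iota\kappa\le-1/2$ and which Newton's map sends onto a $(-\iota)$-arc.

The function $u-\varphi(u)$ has slope in $[1/2,3/2]$, so its range has length at least $10>2\pi+2\pi/3$. This range contains an interval of length $2\pi/3$ on which $\iota\cos\le-1/2$. The preimage of that interval has length at least $4\pi/9>2\pi/5$. It therefore contains an interval $I$ on which $50\sin5u$ runs monotonically between $-40$ and $40$, with slope at least $150$ in absolute value.

For small $\delta$, independently of the arc, we have along the arc over $I$
$$|du_+/du|\ge100,\qquad |dv_+/du|\le1,$$
and $u_+$ covers $[-30,30]$. The part on which $u_+\in J_{-\iota}$ is the required subarc. This proves the claim.

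Apply the claim repeatedly, starting from the $1$-arc $v=0$. The initial points whose first $n$ iterates lie in the selected subarcs form a decreasing sequence of nonempty compact sets. Let $(u_0,0)$ belong to all of them. Along its orbit,
$$(-1)^n\kappa_n\le-\tfrac12,\qquad (-1)^n(u_{n+1}-u_n)\le-20 .$$
By (3.2), $v_{n+1}-v_n\ge10\delta/(1+\delta)\ge5\delta$. $\square$

The *escape time* of a triple $(f,x_0,\beta)$ is the first $n$ for which the Newton iterate $x_n$ lies outside $D$. It is $\infty$ if there is no such $n$. For fixed $m,l,r$, let $T(\omega)$ be its infimum over $\mathcal F(\omega)$. For $\lambda>0$ with $\lambda h<1$, put
$$\delta(\lambda)=\sup\{t\ge0:\ t\le\lambda\omega(t)\}.$$
Then $\delta(\lambda)\le\lambda h$. Also $\lambda\omega(t)\le t$ for $t\ge\delta(\lambda)$, with equality at $t=\delta(\lambda)$. We use the convention $0^{-2}=\infty$.

**Theorem 3.2.** *There is an absolute constant $c\in(0,1)$ such that the following hold for every modulus $\omega$ with $h\le1/30$.*

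(i) *If $1\le r<\min\{m,l\}$, then*
$$\tfrac13\,\delta(7)^{-2}\le T(\omega)\le\delta(c)^{-2}.$$
*If moreover $\delta(c)>0$, then $\mathcal F(\omega)$ contains an entire system, satisfying the rank condition and (2.1) on all of $\mathbb X$, whose Newton sequence tends to infinity.*

(ii) *If $r=\min\{m,l\}$, then $T(\omega)=\infty$. If $r=l$, Newton's sequence converges to a zero of $f$.*

**Proof.** *Lower bound in (i).* Let $\delta=\delta(7)$ and $t_n=\max\{\delta,\,1.2\cdot2^{-n}\}$. Then $\omega(t_n)\le\min\{t_n/7,\,0.04\}$. Suppose that $d_n\le t_n$ and $\|z_n\|\le1.7$, which is true for $n=0$. Lemma 2.3(i) with $\varepsilon=0$ gives
$$\rho_n\le3.5\,\omega(t_n)\le\min\{t_n/2,\ 0.14\}.$$
Hence Lemma 2.3(iii) applies. It yields $x_{n+1}\in D$, $d_{n+1}\le t_{n+1}$, $\zeta_n\le t_n$, and
$$\zeta_n\le1.2\,\omega(t_n)\cdot\tfrac32t_n+3\cdot\tfrac12t_n\,\omega(t_n)=3.3\,t_n\omega(t_n)\le3.3\Big(\frac{\delta^2}{7}+0.048\cdot2^{-n}\Big).$$
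Summing, we find $\|z_n\|\le1.52+n\delta^2/2$. So the induction continues as long as $n\delta^2\le1/3$.

*Upper bound in (i).* Extend $f_\delta$ to the map $(x,y,y')\mapsto(f_\delta(x),y,0)$. Here $y\in\mathbb R^{r-1}$, $y'\in\mathbb R^{m-r-1}$, and the last block has $l-r-1$ entries. Call this map $f$. It has rank $r$ everywhere, and its Newton sequence from $(x_0,0,0)$ is that of Theorem 3.1, padded with zeros.

At the initial point, $\|f\|=\frac12+O(\delta)$ and $\|f'^{\,\dagger}\|=1+O(\delta)$. After decreasing $\delta_0$, we may therefore take $\beta=1$, and
$$\|f'(x_0)^\dagger\|\,\|f'(x)-f'(y)\|\le4C_0\min\{\|x-y\|,\delta\},\qquad x,y\in\mathbb X .$$
Let $c=\min\{\delta_0,1/(4C_0)\}$ and $\delta=\delta(c)\le\delta_0$. We may assume $\delta>0$. Since $\omega(\delta)=\delta/c$, the two monotonicity properties of $\omega$ give $\omega(t)\ge\min\{t,\delta\}/c$. Thus the system belongs to $\mathcal F(\omega)$. Its iterates satisfy $\|x_n-x_0\|\ge5n\delta^2$, so the escape time is at most $\lceil0.4\,\delta^{-2}\rceil\le\delta^{-2}$.

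*Proof of (ii).* If $r=m$, then $M=\{\xi\}$. So $z_n=\xi$ for all $n$, and the induction above never stops. If $r=l$, then $b=0$, and Lemma 2.3 gives $d_{n+1}\le\rho_n\le0.07\,d_n$ and $\zeta_n\le2\rho_n$. Hence $\sum\zeta_n<0.2$, and $x_n$ converges to a point of $M$, which is a zero of $f$. $\square$

We now keep the Lipschitz condition and allow errors in the derivative. Given numbers $\varepsilon_n\ge0$, a *perturbed Newton sequence* starts at $x_0$ and satisfies
$$x_{n+1}=x_n-B_n^\dagger f(x_n),\qquad \operatorname{rank}B_n\le r,\qquad \|f'(x_0)^\dagger\|\,\|B_n-f'(x_n)\|\le\varepsilon_n. \tag{3.3}$$
The rank restriction is the usual one in computation. Truncating any approximation of $f'(x_n)$ to its $r$ largest singular values at most doubles its error.

**Theorem 3.3.** *Let $(f,x_0,\beta)\in\mathcal F(\omega)$ with $\omega(t)=ht$ and $h\le1/15$. Then Newton's sequence (1.1) converges to a point $x^*\in Z$. Put*
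$$b=\frac{\|f'(x_0)^\dagger\|\,\|f(x^*)\|}{\beta}\in[0,1].$$
*Let $0\le\varepsilon_n\le1/50$ and $E_N=\sum_{n<N}\varepsilon_n^2$. The following hold, with an absolute constant $C$.*

(i) *If $bE_N\le1/25$, then every perturbed Newton sequence satisfies $\|x_n-x_0\|<1.8\beta$ for $n\le N$. If $bE_N\le1/25$ for all $N$, then every such sequence converges to a point of $Z$ at which $f$ equals $f(x^*)$.*

(ii) *If $r<m$ and $bE_N\ge C$, then some perturbed Newton sequence satisfies $\|x_n-x_0\|\ge1.8\beta$ for some $n\le N$.*

(iii) *If $r<m$, $b>0$ and $\sum\varepsilon_n^2=\infty$, then some perturbed Newton sequence stays in $D$ and has no limit.*

(iv) *If $r=m$ and $b>0$, then all perturbed Newton sequences stay in $D$. They all converge if and only if $\varepsilon_n\to0$.*

**Proof.** We work with $b=\|f(\xi)\|$ from Lemma 2.2. The proof of (i) with $\varepsilon_n=0$ shows that $x^*$ exists and lies in $M$, so the two definitions of $b$ agree.

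Put $a_n=1.2\,(0.27)^n$, $w_0=0$ and $w_{n+1}=0.27\,w_n+1.44\,b\varepsilon_n$. By (2.2), as long as the points $z_n$ are defined,
$$d_n\le a_n+w_n,\qquad \rho_n\le a_{n+1}+w_{n+1}. \tag{3.4}$$
Since $1.44/0.73<2$, Young's inequality for convolutions gives
$$w_n\le2b\sup_k\varepsilon_k\le0.04\,b,\qquad \sum_{k\le n}w_k^2\le4b^2E_n .$$

(i) We use (2.3), the bounds $\theta_k\le0.1$ and $\theta_k\le\varepsilon_k+ha_k+hw_k$, and the Cauchy–Schwarz inequality. They give
$$\begin{aligned}\sum_{k<n}\zeta_k&\le0.13\sum_{k<n}(a_k+a_{k+1})+1.3\,h\cdot0.08\sum_{k<n}a_k+1.3\sum_{k<n}(\varepsilon_k+hw_k)(w_k+w_{k+1})\\&\le0.272+0.012+1.3\,(1+2h)\,4bE_n\\&\le0.29+6bE_n .\end{aligned} \tag{3.5}$$
Thus $\|z_n\|\le1.49+6bE_n$. Inductively, for $n\le N$, the pair $(\|z_n\|,\rho_n)$ is bounded by
$$(1.2,\ 0.36)\ \text{ if } n=0,\qquad (1.5,\ 0.13)\ \text{ if } n=1,\qquad (1.73,\ 0.064)\ \text{ if } n\ge2 .$$
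In each case $\|z_n\|+2\rho_n<2$, so the induction continues, and $\|x_{n+1}\|\le\|z_n\|+\rho_n<1.8$.

If the hypothesis holds for all $N$, then (3.5) shows that $z_n$ converges, and its limit lies in $M$. Also $\sum w_n^2<\infty$, so $d_n\to0$. Hence $x_n$ has the same limit.

(ii) Choose a unit vector $k_0\in\ker f'(0)$ and put $y=10k_0$. For $z\in D$, Lemma 2.1(ii) gives $\|P_zk_0\|\le0.16$. Therefore
$$\|P_z(y-z)\|\le3.6,\qquad \|y-z\|\ge8 .$$
So Lemma 2.4 applies with this $y$, and we let it choose $B_n$ at every step.

Suppose that $\|x_n\|<1.8$ for all $n\le N$. The condition $\|z_n\|+2\rho_n<2$ holds for $n\le2$ by the proof of (i). It holds for $3\le n\le N$ because then $d_n,\rho_n\le0.064$ by (3.4). The nonnegative quantity $\|z_n-y\|+63d_n^2$ starts below $102$ and drops by at least $10^{-6}b\varepsilon_n^2$ at step $n$. Hence $bE_N<1.02\cdot10^8$, which proves (ii).

(iii) Replacing $\varepsilon_n$ by $\min\{\varepsilon_n,10^{-3}\}$ keeps $\sum\varepsilon_n^2$ infinite. Take six exact steps and put $\bar z=z_6$. Then $\|\bar z\|\le1.49$ by (3.5). For $n\ge6$, (3.4) gives $d_n,\rho_n\le0.003$ and $\zeta_n\le0.006$. Now alternate between two phases.

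- Apply Lemma 2.4 with $y=10k_0$ until $\|z_n-\bar z\|\ge0.2$.
- Apply Lemma 2.4 with $y=\bar z$ until $\|z_n-\bar z\|<0.1$.

In the first phase, $\|z_n-\bar z\|\le0.206$. In the second phase $\|z_n-\bar z\|+63d_n^2$ does not increase, so $\|z_n-\bar z\|<0.21$. The target $\bar z$ is admissible there, because $f(\bar z)=f(z_n)$ implies
$$\|P_{z_n}(\bar z-z_n)\|\le1.2\,h\|\bar z-z_n\|^2 .$$
Thus $\|z_n\|\le1.7$ throughout, and the lemma can always be applied.

Each phase ends, since otherwise a nonnegative quantity would decrease by the divergent sum $10^{-6}b\sum\varepsilon_n^2$. Consequently $\|x_n-\bar z\|\ge0.197$ infinitely often, and $\|x_n-\bar z\|\le0.103$ infinitely often.

(iv) Here $z_n=\xi$ and $\rho_n\le0.36$, so the sequence stays in $D$. If $\varepsilon_n\to0$, then $w_n\to0$, and $x_n\to\xi$ by (3.4).

Otherwise take $B_n=B(\alpha_n,0)$ with $|\alpha_n|=\varepsilon_n/2$. By (2.4) and (3.4), $b_{x_n}\ge b/2$ for large $n$. Then (2.5) and (2.6) give $\|x_{n+1}-x_n\|\ge0.2\,b\varepsilon_n$, which does not tend to zero. $\square$

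**Remark 3.1.** If $\varepsilon_n\to0$, the sequence in (iii) satisfies $\operatorname{dist}(x_n,Z)\to0$, $x_{n+1}-x_n\to0$ and $f(x_n)\to f(x^*)$, by (3.4). Tests on the step or on the residual therefore do not detect its divergence.

## 4. Applications

We apply Theorem 3.2 to weaker forms of the Lipschitz condition, and then Theorem 3.3 to the systems treated in [18].

**Corollary 4.1.** *Let $1\le r<\min\{m,l\}$ and $0<h\le1/30$.*

(i) *If $\omega(t)=ht^q$ for $t>0$, where $0\le q<1$, then*
$$\tfrac13(7h)^{-2/(1-q)}\le T(\omega)\le(ch)^{-2/(1-q)} .$$

(ii) *If $\omega(t)=ht\,(1+\max\{0,\log(1/t)\})$ for $t>0$, then*
$$\tfrac13e^{2/(7h)-2}\le T(\omega)\le e^{2/(ch)-2}.$$

(iii) *Let $\omega_0$ be any modulus with $\omega_0(t)/t\to\infty$ as $t\to0$, and let $\beta>0$. Then there are an entire system of constant rank $r$ and a point $x_0$ such that*
$$\|f'(x_0)^\dagger\|\,\|f(x_0)\|\le\beta,\qquad \|f'(x_0)^\dagger\|\,\|f'(x)-f'(y)\|\le\omega_0(\|x-y\|),\quad x,y\in\mathbb X,$$
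*and Newton's sequence from $x_0$ tends to infinity.*

**Proof.** In (i) we have $\delta(\lambda)=(\lambda h)^{1/(1-q)}$, and in (ii) we have $\delta(\lambda)=e^{1-1/(\lambda h)}$. For (iii), apply Theorem 3.2(i) to a small multiple of $\omega_0(\beta t)$, for which $\delta(c)>0$, and rescale. $\square$

Besides the condition in the inscribed sphere, [18, Definition 2.2] introduces a weaker center Lipschitz condition. For constant $L$ it reads
$$\|f'(x_0)^\dagger\|\,\|f'(x)-f'(x_0)\|\le L\|x-x_0\|,\qquad x\in D. \tag{4.1}$$
It controls the iterates only for a finite time.

**Corollary 4.2.** *Let $1\le r<\min\{m,l\}$ and $0<L\beta\le1/120$. Consider the systems of Definition 2.2 with the second inequality of (2.1) replaced by (4.1). Their least escape time lies between two positive absolute multiples of $(L\beta)^{-2}$. One of these systems is smooth on $\mathbb X$ and has an unbounded Newton sequence.*

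**Proof.** These systems belong to $\mathcal F(\omega)$ with $\omega(t)=4L\beta$ for $t>0$. So the lower bound follows from Corollary 4.1(i) with $q=0$.

For the upper bound, take $\beta=1$. Fix a smooth function $\chi$ that equals $1$ on $[-40,40]$ and vanishes outside $[-50,50]$. For $\mu\in[0,100]$, use in (3.1) the functions
$$G=u+\delta\chi(u)\sin(v-u),\qquad \Psi(w)=20\chi(w)\cos5w-\mu\,(1-\chi(w))\,w .$$
For small $\delta$, the resulting map $f$ has rank one and satisfies $\|f'-\operatorname{diag}(1,0)\|=O(\delta)$, uniformly in $\mu$. It agrees with $f_\delta$ near the strip $|u|\le30$. For $t\ge50\delta$ it is affine:
$$f(t,s)=\big(t,\ \tfrac12-\mu\delta t\big).$$

The Newton step from $x_0=(\frac12,0)$ therefore lands at
$$x_1=\Big(\frac{\mu\delta}{2(1+\mu^2\delta^2)},\ 0\Big).$$
By the intermediate value theorem, we can choose $\mu$ so that $x_1$ is the initial point of Theorem 3.1.

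We have $\|f'(x_0)^\dagger\|\,\|f(x_0)\|\le1$, and $f'$ is constant on $\mathbf B(x_0,1/4)$. Hence (4.1) holds with $L=C_1\delta$ for an absolute constant $C_1$, which we may take large. Choose $\delta=L/C_1$, and add variables and equations as in the proof of Theorem 3.2. The Newton sequence is unbounded and escapes within $1+\delta^{-2}$ steps. $\square$

Call a bounded nonnegative sequence $(\varepsilon_n)$ *tolerated* if, for some $\lambda>0$, every perturbed Newton sequence with error bounds $\lambda\varepsilon_n$ stays in $D$ and converges. Remark 2.1 and Theorem 3.3(i), (iii), (iv) give the following classification.

**Corollary 4.3.** *Suppose that $f$ and $x_0$ satisfy the hypotheses of [18, Theorem 3.1], or more generally those of Theorem 3.3. Let $x^*$ be the limit of Newton's sequence.*

(i) *If $f(x^*)=0$, every bounded nonnegative sequence is tolerated.*

(ii) *If $f(x^*)\ne0$ and $r=m$, then $(\varepsilon_n)$ is tolerated if and only if $\varepsilon_n\to0$.*

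(iii) *If $f(x^*)\ne0$ and $r<m$, then $(\varepsilon_n)$ is tolerated if and only if $\sum\varepsilon_n^2<\infty$.*

**Remark 4.1.** The condition number enters when errors are measured relative to the derivative. Suppose that $\|B_n-f'(x_n)\|\le\epsilon\|f'(x_0)\|$ with $0<K\epsilon\le1/50$. Take any system in case (iii) above. By Theorem 3.3(i) and (ii), its worst-case time to leave $\mathbf B(x_0,1.8\beta)$ lies between absolute multiples of $1/(bK^2\epsilon^2)$.

Two examples illustrate the last results.

**Example 4.1.** The drift occurs already for the affine system $f(t,s)=(t,1)^T$. Let $\alpha_n=(-1)^n\epsilon$ and
$$B_n=\begin{pmatrix}1\\ \alpha_n\end{pmatrix}\begin{pmatrix}1&-\alpha_n\end{pmatrix},$$
so that $\|B_n-f'\|\le\epsilon+\epsilon^2$. Direct substitution shows that (3.3) is solved by
$$x_n=\big((-1)^n\hat t,\ 2n\epsilon\hat t\,\big),\qquad \hat t=\frac{\epsilon}{2(1+\epsilon^2)^2-1}.$$
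The iterates stay within $\epsilon$ of $Z=\{t=0\}$ and move along it by about $2\epsilon^2$ per step.

**Example 4.2.** The two systems that close [18], taken with Euclidean norms, fall into different cases of Corollary 4.3.

For $f(t,s)=(t-s,\frac12(t-s)^2)^T$, the set $Z$ is the diagonal, which consists of zeros of $f$. If $x_0$ is close enough to the diagonal, every bounded sequence is tolerated.

For $f(t,s)=(a+t-s,\ a+\ln(1+t-s))^T$ and $x_0=0$, Theorem 3.3 applies when $a>0$ is small. This system has rank one. It has no zero, because $\ln(1-a)<-a$. Hence $\varepsilon_n=(n+1)^{-\gamma}$ is tolerated exactly when $\gamma>1/2$.
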